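\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Hypothesis W}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\sgn}{sgn}

\title{The Computational Threshold of Safe Screening for $\ell_0$-Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when variables can be safely eliminated from $\ell_0$-regularized regression in polynomial time. For Gaussian data with $n$ features and a penalty at the noise scale, the answer depends on one parameter $\eta$, which combines the sample size and the ridge weight. We give a safe rule that fixes almost all variables when $\eta\ll n^{-1/6}$. When $\eta\gg n^{-1/6}$, no polynomial-time safe rule discards even one feature, assuming that detecting a negative Wishart spike takes nearly exponential time. Under the same assumption, rules that compare a lower bound with an upper bound stop at $\eta\approx n^{-1/4}$, however strong the relaxation. The proof of the $n^{-1/6}$ limit uses an unconditional reduction: a safe rule that occasionally discards a pure noise feature yields a subexponential exact algorithm.
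\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given a model matrix $A\in\R^{m\times n}$ and responses $y\in\R^m$, consider the regression problem
\begin{equation}\label{eq:reg}\tag{REG}
\zeta=\min_{x\in\R^n}\ \|y-Ax\|^2+\frac1\gamma\|x\|^2+\mu\|x\|_0 ,
\end{equation}
where $\mu>0$ and $\gamma\in(0,\infty]$. The problem is NP-hard, and exact methods benefit greatly from removing features in advance. A \emph{safe screening rule} is an algorithm, possibly randomized, that discards a set of features with the guarantee, valid on every input, that some optimal solution uses none of them.

Safe rules originate with \citet{elghaoui} for the lasso; \citet{strong} trade the guarantee for more aggressive elimination. \citet{ag} bring safe screening to $\ell_0$-regression. They bound from below the value $\zeta(z_j=1)$ of \eqref{eq:reg} when feature $j$ is forced to pay its penalty $\mu$, and discard $j$ if this bound exceeds an upper bound $\bar\zeta\ge\zeta$. We call a \emph{bound rule} any rule that outputs a number $\bar\zeta\geq\zeta$ and discards $j$ only if $\zeta(z_j=1)>\bar\zeta$. Comparison of bounds also underlies later rules for branch-and-bound nodes \citep{guyard}, for logistic regression \citep{deza}, for groups of variables \citep{tan}, and for semidefinite relaxations \citep{hou}.

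In the experiments of \citet{ag}, most variables are fixed for small $\gamma$, and in some cases none for large $\gamma$. The authors expect stronger relaxations to give better rules. This raises two questions. How far can stronger relaxations go? Is there a point beyond which safe screening is impossible by any efficient method? Conditions for a relaxation to be exact \citep{pilanci} do not answer them, since screening is needed precisely when the relaxation is inexact. Neither does hardness of certifying optimality, since a rule may discard many features without solving the problem.

\subsection*{Contributions and outline}
We answer both questions for Gaussian data with a penalty at the noise scale. Let the columns of $A$ have norm close to one, and put
\[
\theta=\frac{\gamma}{1+\gamma},\qquad \eta=\theta\sqrt{n/m},
\]
with $\theta=1$ if $\gamma=\infty$. Table~\ref{tab} summarizes the results. When $m$ is proportional to $n$, the threshold for safe screening is $\gamma\approx n^{-1/6}$. Without a ridge term, as in subset selection by Mallows' $C_p$, it is $m\approx n^{4/3}$.

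\begin{table}[h]
\caption{Safe screening in polynomial time. Here $\ll$ means smaller by a power of $n$, and $\eta_0$ is a constant. Negative entries hold under the assumptions of Theorem~\ref{thm:hard}.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Regime & Bound rules & All safe rules\\
\midrule
$\eta\ll n^{-1/4}$ & discard almost all unused features & fix almost all variables\\
$n^{-1/4}\ll\eta\ll n^{-1/6}$ & discard nothing & fix almost all variables\\
$n^{-1/6}\ll\eta\le\eta_0$ & discard nothing & discard nothing\\
\bottomrule
\end{tabular}
\end{table}

The positive entries are unconditional and hold for every coefficient vector. The negative entries assume the hardness of the detection problem of \citet{bkw}, whose work on the Sherrington--Kirkpatrick model is the closest precedent for our lower bounds. They show that a bound on an optimal \emph{value} is hard to certify. To reach a statement about a single \emph{variable}, we prove that a safe rule able to discard a noise feature solves well-conditioned instances of \eqref{eq:reg} in time $\exp(\Ot(\sqrt m/\theta))$. The obstacle in the last regime is safety alone: as $\eta\to0$, thresholding $A'y$ still predicts almost all of the optimal support (Remark~\ref{rem:unsafe}).

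Section~\ref{sec:form} gives the formulation and the model. Section~\ref{sec:rules} presents the new rules, and Section~\ref{sec:limits} proves the matching limits. Section~\ref{sec:conc} states what remains open.

\section{Formulation \& Gaussian model}\label{sec:form}

Let $\tau=\sqrt{\mu/\theta}$, $c=A'y$ and $J=\theta(A'A-I)$. The objective of \eqref{eq:reg} at $x=\theta u$ is $\|y\|^2+\theta\Phi(u)$, where
\[
\Phi(u)=\|u\|^2-2c'u+u'Ju+\tau^2\|u\|_0 .
\]
We write $z_j=\mathbf 1\{u_j\ne0\}$. The \emph{field} of a point $\bar u$ is $h=c-J\bar u$. With $\psi(v;h)=(v-h)^2+\tau^2\mathbf 1\{v\neq0\}$ and $\Delta=u-\bar u$, we have
\begin{equation}\label{eq:expand}
\Phi(u)-\Phi(\bar u)=\sum_j\big[\psi(u_j;h_j)-\psi(\bar u_j;h_j)\big]+\Delta'J\Delta .
\end{equation}
Hard thresholding, $H(h)=h\mathbf 1\{|h|>\tau\}$, minimizes $\psi(\cdot;h)$. Define the excess and the margin by
\[
\Psi(v;h)=\psi(v;h)-\psi(H(h);h),\qquad b(h)=1-\min\{h^2/\tau^2,\tau^2/h^2\}.
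\]
The margin is $(2/\tau)$-Lipschitz and vanishes only at $\pm\tau$. Moreover,
\begin{equation}\label{eq:scalar}
\Psi(v;h)\ge b(h)(v-H(h))^2,\qquad
\Psi(H(\tilde h);h)\le 2(h-\tilde h)(H(h)-H(\tilde h)).
\end{equation}
For $|h|\le\tau$ and $v\ne0$, the first inequality follows from $\Psi=(\tau-hv/\tau)^2+b(h)v^2$; the other cases are immediate. The second restates that $H(\tilde h)$ minimizes $\psi(\cdot;\tilde h)$.

Let $u^*$ be optimal, with field $h^*$. Stationarity, and \eqref{eq:expand}--\eqref{eq:scalar} for a change in one coordinate, give
\begin{equation}\label{eq:coord}
u_j^*\in\{0,h_j^*\},\qquad\text{and}\qquad u^*_j=H(h_j^*)\ \text{ if }\ b(h^*_j)>|J_{jj}|.
\end{equation}

In the \emph{Gaussian model}, $A$ has independent $N(0,1/m)$ entries and $y=A\beta+\xi$, where $\beta$ is deterministic and $\xi\sim N(0,I_m)$ is independent of $A$. We fix $\tau>0$ and $\alpha>0$, assume $m\ge\alpha n$, and let $n\to\infty$. The parameters $m$, $\theta$ and $\beta$ may vary with $n$.

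The symbols $O$, $\lesssim$ and $\asymp$ hide constants depending on $\alpha$, $\tau$ and the constants $B,\Lambda$ introduced below. The symbol $\Ot$ also hides powers of $\log n$. For vectors and matrices they refer to the Euclidean and operator norms. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. As is customary for Gaussian inputs, we ignore numerical precision and treat linear algebra and linear programming as polynomial-time operations.

We often use that the singular values of a $p\times q$ standard Gaussian matrix, $p\geq q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}. Thus $\|A\|\lesssim1$ and $\|J\|\lesssim\eta$ w.o.p. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:rip}
\|J_{SS}\|\lesssim\eta\sqrt{|S|\log n/n}\qquad\text{for all }S\subseteq\{1,\dots,n\}.
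\end{equation}

\section{Safe screening rules for (REG)}\label{sec:rules}

The first rule below encloses all optimal solutions in an ellipsoid and then applies \eqref{eq:coord}. The second is a bound rule obtained from the same certificate.

\begin{proposition}[Safe screening rules]\label{prop:rule}
Let $\bar u$ have field $h$, and let $D$ be diagonal with $0<D_j\le2$ and $J+D/16\succeq0$. Put
\[
\Gamma=\sum_j\max_v\Big\{\psi(\bar u_j;h_j)-\psi(v;h_j)+\frac{D_j}8(v-\bar u_j)^2\Big\},\qquad
r_j=4\Big(\Gamma\sum_i\frac{J_{ij}^2}{D_i}\Big)^{1/2}.
\]
\begin{enumerate}
\item[(a)] If $b(h_j)>|J_{jj}|+2r_j/\tau$, then every optimal solution has $z_j=\mathbf 1\{|h_j|>\tau\}$.
\item[(b)] If $\bar u_j=0$ and $\tau^2-h_j^2/(1-D_j/8)>\Gamma$, then $\zeta(z_j=1)>\bar\zeta:=\|y\|^2+\theta\Phi(\bar u)$.
\end{enumerate}
\end{proposition}

We choose $\bar u$ by running $\lceil\log_2(n(1+\|c\|))\rceil+1$ steps of iterative hard thresholding, $u\leftarrow H(c-Ju)$, from $u=0$ \citep{bd}. We then set
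\[
D_j=b(h_j)+w,\qquad w=\min\{1/2,\ (\eta^2+1/n)\log^6n\},
\]
and fix nothing if the semidefinite condition fails.

\begin{theorem}[Performance of the rules]\label{thm:easy}
In the Gaussian model, let $\beta$ be arbitrary and $\eta\le n^{-1/6}$. With probability $1-o(1)$, rule (a) fixes all but $\Ot(1+\eta^3n^{3/2})$ variables, and rule (b) discards all but $\Ot(1+\eta^4n^2)$ of the features unused by an optimal solution.
\end{theorem}

The two counts are $o(n)$ for $\eta\ll n^{-1/6}$ and $\eta\ll n^{-1/4}$, respectively. Safe regions are standard for the lasso \citep{dai,fercoq}. Diagonal splittings \citep{dong} and coordinatewise optimality conditions \citep{hm} are standard for \eqref{eq:reg}. The exponent $1/6$ comes from combining them with weights $D_j$ that follow the margins.

\subsection{Computational cost}
Forming $J$ takes $O(mn^2)$ operations, each thresholding step $O(n^2)$, and the semidefinite test $O(n^3)$. Each term of $\Gamma$ is the larger of the value at $v=0$ and the maximum of a concave quadratic. No relaxation has to be solved.

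\subsection{Derivation of the screening rules}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Adding and subtracting $\Delta'D\Delta/8$ in \eqref{eq:expand} gives
\[
\Phi(u)-\Phi(\bar u)\ge-\Gamma+\Delta'D\Delta/16.
\]
Hence an optimal solution has $\Delta'D\Delta\le16\Gamma$, and $|h_j^*-h_j|\le r_j$ by Cauchy--Schwarz. Under the condition in (a), the margin exceeds $|J_{jj}|$ on the whole segment from $h_j$ to $h_j^*$. The segment therefore avoids $\pm\tau$, and \eqref{eq:coord} applies.

For (b), repeat the first step with feature $j$ always paying $\tau^2$. Its term is at least $\min_v\{(1-D_j/8)v^2-2h_jv+\tau^2\}>\Gamma$. The remaining terms sum to at least $-\Gamma$, since each summand of $\Gamma$ is nonnegative.
\end{proof}

Theorem~\ref{thm:easy} requires two lemmas. The first is an isolation argument in the spirit of \citet{bv}.

\begin{lemma}\label{lem:margin}
Let $\eta$ be below a small constant. There is an event $\mathcal G$ of probability $1-o(1)$ such that, for every $j$ and $t\ge\eta\log n/\sqrt n$,
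\[
\Pr\{\mathcal G\text{ holds and some optimal solution has }b(h_j^*)\le t\}\lesssim t .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ require \eqref{eq:rip}, $\|A\|\lesssim1$, $\|J\|\le1/2$ and $\|y\|^2\ge(m+\|\beta\|^2)/2$. If $m\ge2n$, let it also require $\sigma_{\min}(A)\ge1/4$. We may assume $t\le1/2$. We treat $h_j^*>0$; the other sign is symmetric.

On the event in question, $h_j^*\in[\tau/2,2\tau]$. Let $u^+$ and $u^-$ be $u^*$ with coordinate $j$ set to $h_j^*$ and to $0$. By \eqref{eq:expand} and \eqref{eq:coord}, both are within $O(t)$ of optimal.

We condition so that only $c_j$ remains random. If $m\ge2n$, condition on $A$ and on $c_i$, $i\ne j$. Then $c_j$ is Gaussian with variance at least $\sigma_{\min}(A)^2$. If $m<2n$, condition on $y$, the other columns, and the part of column $A_j$ orthogonal to $y$. Given $y$ and the other columns, $A_j$ is Gaussian with covariance $I/(m+\beta_j^2)$. So $c_j$ is Gaussian with variance $\|y\|^2/(m+\beta_j^2)\ge1/2$.

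It remains to show that two values $c_j^{(1)}<c_j^{(2)}$ in the event differ by $O(t)$. Let $\Phi_1,\Phi_2$ be the corresponding objectives, and take $u^+$ from the first and $u^-$ from the second. The value of $u^-$ does not depend on $c_j$. Therefore
\[
\Phi_1(u^+)\le\Phi_1(u^-)+O(t)=\Phi_2(u^-)+O(t)\le\Phi_2(u^+)+O(t).
\]
If $m\geq 2n$, then $\Phi_1(u^+)-\Phi_2(u^+)=2u_j^+(c^{(2)}_j-c^{(1)}_j)$, and we are done. If $m<2n$, the part of $\Phi$ that varies is $-2c'u+\theta(c'u)^2/\|y\|^2$. The factor $2$ is then replaced by $2-\theta(c^{(1)}+c^{(2)})'u^+/\|y\|^2$. This is at least $1$, because $\|c^{(i)}\|\lesssim\|y\|$, $\|u^+\|\le2\|c^{(1)}\|+2\tau$ and $\theta\le\sqrt2\eta$.
\end{proof}

From here to the end of the proof of Theorem~\ref{thm:easy}, assume $\eta\le n^{-1/6}$, so that $w=o(1)$. Call a diagonal $D$ with entries in $[w,2]$ \emph{balanced} if $\#\{j:D_j\le t\}\lesssim nt\log^2n$ for all $t\ge w$.

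\begin{lemma}\label{lem:weights}
Under \eqref{eq:rip}, every balanced $D$ has $\|D^{-1/2}JD^{-1/2}\|=o(1)$ and $\sum_j1/D_j\lesssim n\log^3n$.
\end{lemma}

\begin{proof}
Partition the indices into the $O(\log n)$ classes $\{j:2^kw\le D_j<2^{k+1}w\}$. For $k\le l$, block $(k,l)$ of $J$ lies in a principal submatrix of order $O(n2^lw\log^2n)$. The same block of $D^{-1/2}JD^{-1/2}$ thus has norm
\[
\lesssim\frac{\eta(2^lw\log^3n)^{1/2}}{2^{(k+l)/2}w}\le2^{-k/2}\log^{-3/2}n .
\]
These norms sum to $O(\log^{-1/2}n)$. Each class contributes $O(n\log^2n)$ to $\sum_j1/D_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Let $u^*$ be optimal, $D_j^*=b(h_j^*)+w$, and $\bar\Gamma=nw^2\log^2n$. By Lemma~\ref{lem:margin} and Markov's inequality at dyadic values of $t$, the matrix $D^*$ is balanced with probability $1-o(1)$. Write $\|v\|_+^2=\sum_jD_j^*v_j^2$ and $\|v\|_-^2=\sum_jv_j^2/D^*_j$. Lemma~\ref{lem:weights} gives $\|Jv\|_-\le o(1)\|v\|_+$.

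\emph{The iterates approach $u^*$.} By \eqref{eq:scalar}, $b(h)|H(\tilde h)-H(h)|\le2|\tilde h-h|$. Also, $|H(\tilde h)-H(h)|\le|\tilde h-h|+2\tau$. Use the first bound where $b(h_j^*)>w$, and the second at the other $O(nw\log^2n)$ indices. By \eqref{eq:coord}, $u^*$ differs from $H(h^*)$ only at the latter indices, and by at most $2\tau$. Hence, for all $u$,
\[
\|H(c-Ju)-u^*\|_+\le4\|J(u-u^*)\|_-+O(\bar\Gamma^{1/2})\le\tfrac12\|u-u^*\|_++O(\bar\Gamma^{1/2}).
\]
We have $\|u^*\|\le2\|c\|$ and $\bar\Gamma\ge1/n$. So $\bar u$, its predecessor $\tilde u$, and its successor $H(h)$ all lie within $O(\bar\Gamma^{1/2})$ of $u^*$ in $\|\cdot\|_+$. By \eqref{eq:scalar},
\begin{equation}\label{eq:viol}
\sum_j\Psi(\bar u_j;h_j)\le-2(H(h)-\bar u)'J(\bar u-\tilde u)\lesssim\bar\Gamma .
\end{equation}

\emph{The semidefinite test succeeds.} We have $\|h-h^*\|_-^2\lesssim\bar\Gamma$. An index with $D_j\le t$ and $D_j^*>2t$ has $|h_j-h_j^*|\gtrsim D_j^*$, so it contributes $\gtrsim t$ to this sum. There are thus $O(\bar\Gamma/t)\lesssim nt\log^2n$ such indices. So $D$ is balanced, and $J+D/16\succeq0$ by Lemma~\ref{lem:weights}.

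\emph{The ellipsoid is small.} Let $\iota_j=\mathbf 1\{b(h_j)<w\}$. From \eqref{eq:scalar} and $(v-H(h_j))^2\le2\Psi(v;h_j)+4\tau^2$,
\[
D_j(v-H(h_j))^2\le2\Psi(v;h_j)+8\tau^2w\iota_j .
\]
Applying this to $v$ and to $\bar u_j$ bounds the $j$-th term of $\Gamma$ by $\frac32\Psi(\bar u_j;h_j)+4\tau^2w\iota_j$. Thus $\Gamma\lesssim\bar\Gamma$.

\emph{Counting.} By \eqref{eq:rip}, $J_{ij}^2\lesssim\eta^2\log n/n$, so $r_j=\Ot(\eta w\sqrt n)$. A variable left by rule (a) has $D_j=\Ot(w+\eta w\sqrt n)$. As $D$ is balanced, there are $\Ot(nw+\eta wn^{3/2})=\Ot(1+\eta^3n^{3/2})$ of them.

Finally, let $u_j^*=0$, and suppose that $D_j$ and $D_j^*$ exceed a large multiple of $\bar\Gamma+w$. This excludes $\Ot(1+\eta^4n^2)$ indices. Nonzero entries of $\bar u$ exceed $\tau$ in absolute value and $\|\bar u-u^*\|_+^2\lesssim\bar\Gamma$, so $\bar u_j=0$. Then \eqref{eq:viol} forces $|h_j|\le\tau$. Consequently $\tau^2-h_j^2/(1-D_j/8)\ge\frac34\tau^2b(h_j)>\Gamma$, and rule (b) discards $j$.
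\end{proof}

\begin{remark}\label{rem:unsafe}
Unsafe screening needs much less. If $\beta$ has bounded entries, then $\|h^*-c\|=\|Ju^*\|\lesssim\eta\sqrt n$ w.o.p. Lemma~\ref{lem:margin} with $t=\eta^{2/3}$ then shows that the guess $z_j=\mathbf 1\{|c_j|>\tau\}$ is wrong on an expected fraction $O(\eta^{2/3})+o(1)$ of the variables. In particular, for small $\eta$ a constant fraction of the features is unused.
\end{remark}

\section{Limits of safe screening}\label{sec:limits}

A \emph{probe} is a column $a\sim N(0,I_m/m)$ appended to $A$, with $y$ unchanged. Fix $\Lambda\ge1$. An instance is \emph{well conditioned} if $\|A\|\le\Lambda$ and one of the following holds:
\begin{itemize}
\item $\|Av\|\ge\|v\|/\Lambda$ for all $v$;
\item $\gamma\le1$, and $\|Av\|\ge\|v\|/\Lambda$ whenever $\|v\|_0\le k_0:=16\Lambda^4\|y\|^2/\tau^2$.
\end{itemize}
The next theorem makes no distributional assumption on $(A,y)$, and its constants depend only on $\Lambda$.

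\begin{theorem}[From screening to solving]\label{thm:reduce}
For every safe rule there is an algorithm, using $\exp(O(\theta^{-1}\sqrt m\log^2n))$ operations and calls to the rule, that either returns an optimal solution of \eqref{eq:reg} or gives up. Suppose that $m$ is large, the instance is well conditioned, and the rule discards a probe with probability at least $e^{-\sqrt m}$. Then the algorithm gives up with probability at most $1/2$.
\end{theorem}

Our hardness assumption concerns the following problem, with constants $\rho,\nu,\epsilon\in(0,1)$. One observes a matrix $Y$ with $M$ columns and $\lceil(1-\nu)M\rceil$ rows. In the \emph{null} case its entries are independent standard Gaussians. In the \emph{planted} case, a vector $v\in\{0,\pm1\}^M$ is drawn with independent symmetric entries, each nonzero with probability $\rho$. The rows are then independent centered Gaussians with covariance $I-(1-\epsilon)vv'/(\rho M)$, or with covariance $I$ in the rare event that this matrix is not positive definite.

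\begin{hypothesis}
For all $\rho,\nu,\epsilon,\delta\in(0,1)$, no randomized algorithm, possibly nonuniform, runs in time $\exp(O(M^{1-\delta}))$ and distinguishes the two cases with error tending to zero along an infinite sequence of $M$.
\end{hypothesis}

This is the negatively spiked Wishart model below its spectral threshold. The hypothesis is a conjecture. It is supported by the low-degree likelihood ratio bounds of \citet{bkw}; see also \citet{dkwb}.

\begin{theorem}[Limits of safe screening]\label{thm:hard}
Assume Hypothesis W, and fix $B,\delta>0$. There are constants $\eta_0=\eta_0(\alpha,\tau,B)>0$ and $\tau_0=\tau_0(\alpha,B)$ such that the following hold in the Gaussian model whenever $\|\beta\|_\infty\le B$.
\begin{enumerate}
\item[(a)] Let $n^{-1/6+\delta}\le\eta\le\eta_0$, and let $m\ge2n$ or $\tau\ge\tau_0$. Then every polynomial-time safe rule discards no feature, w.o.p.
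\item[(b)] Let $n^{-1/4+\delta}\le\eta\le\eta_0$. Then every polynomial-time bound rule discards no feature, w.o.p.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:reduce} in \S\ref{sec:reduce} and Theorem~\ref{thm:hard} in \S\ref{sec:hard}.

\subsection{Derivation of Theorem~\ref{thm:reduce}}\label{sec:reduce}

Each discarded probe gives two linear inequalities on the optimal residual. Enough of these leave few possible supports, and we list them.

Let $\cK\subseteq\R^m$ be a polyhedron, let $\ell_1,\dots,\ell_N$ be affine functions, and let $\omega>0$. Say that $\cK$ \emph{shatters} a set $I$ if, for each $\sigma\in\{\pm1\}^I$, some $\varepsilon_\sigma\in\cK$ has $\ell_i(\varepsilon_\sigma)\ge\omega$ where $\sigma_i=1$ and $\ell_i(\varepsilon_\sigma)\le0$ where $\sigma_i=-1$. The next lemma is an algorithmic form of the halving argument of \citet{ahhm}.

\begin{lemma}\label{lem:list}
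With $\exp(O(d\log^2N))$ linear programs, one can either find a shattered set of size $d$, or compute a list of sets with the following property. For every $\varepsilon\in\cK$, some listed $T$ satisfies $\{i:\ell_i(\varepsilon)\ge\omega\}\subseteq T\subseteq\{i:\ell_i(\varepsilon)>0\}$.
\end{lemma}

\begin{proof}
Test all sets of size $d$, and suppose that none is shattered. Then the number $\sh(\cK)$ of shattered sets is at most $(N+1)^d$. It can be computed, for $\cK$ or any polyhedron inside it, with $(2N)^{O(d)}$ linear programs.

Let $\cK^+=\cK\cap\{\ell_i\ge\omega\}$ and $\cK^-=\cK\cap\{\ell_i\le0\}$. Neither shatters a set containing $i$, and if both shatter $I$, then $\cK$ shatters $I\cup\{i\}$. Hence $\sh(\cK^+)+\sh(\cK^-)\le\sh(\cK)$.

Scan $i=1,\dots,N$ and output the sign with the larger value of $\sh(\cK^\pm)$, except at a prescribed set of \emph{corrections}. At a correction, output the other sign and replace $\cK$ by the corresponding $\cK^\pm$. This at least halves $\sh(\cK)$. Let $T$ be the set of indices with output $+$.

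Given $\varepsilon\in\cK$, place a correction exactly when $\varepsilon$ lies in the half-space of the other sign. The resulting $T$ has the required property. Since $\varepsilon$ remains in $\cK$, we always have $\sh(\cK)\ge1$, so there are at most $d\log_2(N+1)$ corrections. It suffices to try all correction sets of at most this size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Give up if $\|A\|>\Lambda$. Let $x^*$ be optimal, $\varepsilon^*=y-Ax^*$, and
\[
d=\lceil128\Lambda^2\sqrt m/\theta\rceil,\qquad\omega=\theta\tau/(4\Lambda).
\]

\emph{The polyhedron.} Call a probe \emph{accepted} if the rule discards it and $\|a\|^2\le2$. By safety, adding an accepted probe to $x^*$ cannot lower the objective. Hence $(a'\varepsilon^*)^2\le\mu(\|a\|^2+1/\gamma)\le2\tau^2$. Draw $\lceil e^{3d}\rceil$ probes, and let
\[
\cK=\{\varepsilon:|a'\varepsilon|\le2\tau\text{ for all accepted }a\}.
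\]
Then $\varepsilon^*\in\cK$ always. Slabs have VC dimension $O(m)$. By the $\varepsilon$-net theorem \citep{hw}, with probability at least $1/2$, every $\varepsilon\in\cK$ satisfies
\begin{equation}\label{eq:net}
\Pr\{\text{a new probe $a$ is accepted and }|a'\varepsilon|>2\tau\}\le e^{-2d}.
\end{equation}

\emph{No large set is shattered.} Assume \eqref{eq:net}. Suppose that $\cK$ shatters $d$ affine functions whose $m\times d$ matrix of gradients $L$ has $\|L\|\le2\Lambda$. Let $\mathcal C=\{a:|a'\varepsilon_\sigma|\le2\tau\text{ for all }\sigma\}$. A probe is accepted with probability at least $e^{-\sqrt m}/2$, so
\[
\Pr\{a\in\mathcal C\}\ge e^{-\sqrt m}/2-2^de^{-2d}>e^{-d/2}.
\]
On the other hand, $a$ is distributed as $\tilde a=Lg/(2\Lambda\sqrt m)$, with $g\sim N(0,I_d)$, plus an independent Gaussian vector. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{anderson}. Thus $\Pr\{a\in\mathcal C\}\le\Pr\{\tilde a\in\mathcal C\}$. If $\tilde a\in\mathcal C$, then with $\sigma=\sgn g$,
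\[
\omega\|g\|_1\le g'L'(\varepsilon_\sigma-\varepsilon_{-\sigma})\le8\Lambda\tau\sqrt m,
\]
so $\|g\|_1\le d/4$. By the volume of the $\ell_1$ ball, this has probability at most $(2\pi)^{-d/2}(d/2)^d/d!\le e^{-d/2}$, a contradiction.

\emph{Listing the supports.} If $x_j^*\ne0$, stationarity gives $A_j'\varepsilon^*=x_j^*/\gamma$. Deleting $j$ does not lower the objective, so $(x_j^*)^2(\Lambda^2+1/\gamma)\ge\mu$, and hence $|x_j^*|\ge\theta\tau/\Lambda$.

We first list sets $S$ with $\sigma_{\min}(A_S)\ge1/\Lambda$, one of which contains the support of $x^*$. If $\|Av\|\geq\|v\|/\Lambda$ for all $v$, take $S=\{1,\dots,n\}$. Otherwise give up unless $\gamma\le1$. In that case $|A_j'\varepsilon^*|\ge\tau/(2\Lambda)$ on the support. Since $\|\varepsilon^*\|\le\|y\|$, at most $k_0$ indices have $|A_j'\varepsilon^*|>\tau/(4\Lambda)$. Lemma~\ref{lem:list} for the functions $\pm A_j'\varepsilon-\tau/(4\Lambda)$ therefore lists a superset of the support of size at most $k_0$. Drop the larger sets, and give up if a remaining set has $\sigma_{\min}(A_S)<1/\Lambda$.

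For each $S$, apply Lemma~\ref{lem:list} to the coordinates of $\pm A_S^\dagger(y-\varepsilon)$. If $S$ contains the support, their values at $\varepsilon^*$ are $\pm x_j^*$, and none lies in $(0,\omega)$. So one listed set identifies the support exactly. Fit each listed support and return the best solution.

The algorithm also gives up if it finds a shattered set. Whenever it does not give up, it is correct. Both families of functions have gradient matrices of norm at most $2\Lambda$. Under \eqref{eq:net}, it therefore does not give up on a well-conditioned instance.
\end{proof}

\subsection{Derivation of Theorem~\ref{thm:hard}}\label{sec:hard}

A \emph{certifier} is an algorithm that returns, on every input, a valid lower bound on $\min\Phi$, possibly $-\infty$.

\begin{proposition}\label{prop:cert}
Assume Hypothesis W, $\|\beta\|_\infty\le B$ and $n^{-1/4+\delta}\le\eta\le\eta_0$. Then every certifier with running time $\exp(O((\eta^2n)^{1-\delta}))$ returns a bound below $\min\Phi-\eta^4n$, w.o.p.
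\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(b) If a bound rule discards $j$, then $\zeta\le\bar\zeta<\zeta(z_j=1)\le\zeta+\mu$. So $\bar\zeta-\mu$ certifies $\min\Phi$ to within $\tau^2\le\eta^4n$, and Proposition~\ref{prop:cert} applies.

(a) Suppose that, for infinitely many $n$, some feature $j$ is discarded with probability $n^{-O(1)}$. Replace $\beta_j$ by $0$. The likelihood ratio of the old law of $(A,y)$ to the new one has second moment $\mathbb E\exp(\beta_j^2\|A_j\|^2)=O(1)$. By Cauchy--Schwarz, $j$ is still discarded with probability $n^{-O(1)}$. Now $A_j$ is a probe for the remaining instance, which follows the Gaussian model with $n-1$ features. With probability $n^{-O(1)}$ over that instance, the probe is discarded with probability $n^{-O(1)}\ge e^{-\sqrt m}$.

The instance is well conditioned w.o.p., with $\Lambda=4+\alpha^{-1/2}$. This is clear for $m\ge2n$. For $m<2n$ we have $\theta\le\sqrt2\eta_0\le1/2$ and $\|y\|^2\le2(1+B^2/\alpha)m$. Thus $k_0/m$ is small when $\tau_0$ is large, and a union bound over supports applies.

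Theorem~\ref{thm:reduce} now gives a certifier that is exact with probability $n^{-O(1)}$. The logarithm of its running time is
\[
\Ot(\sqrt m/\theta)=\Ot\Big(\frac{\eta^2n}{\eta^3\sqrt n}\Big)\le(\eta^2n)^{1-\delta}.
\]
This contradicts Proposition~\ref{prop:cert}.
\end{proof}

It remains to prove Proposition~\ref{prop:cert}, whose assumptions are in force from now on. In particular, $\Ot(n^{-1/2})=o(\eta^2)$, and $m\le n^{3/2}$. We construct a point $\bar u$ within $O(\eta^4n)$ of optimal while revealing only a small part of $A$. We then hide a better point in the rest of $A$.

\subsubsection{A reference point}
We use the Gaussian conditioning technique of \citet{bolthausen}. Let $G=\sqrt mA$, $L=\lceil\log n\rceil$, $e_0=\xi/\|\xi\|$ and $Z_0=G'e_0$. In round $\ell=1,\dots,L$, choose a unit vector $f_\ell\perp f_1,\dots,f_{\ell-1}$ as a function of the past, and let $P_\ell$ be the projection onto $\{f_1,\dots,f_\ell\}^\perp$. Reveal the part of $Gf_\ell$ orthogonal to $e_0,\dots,e_{\ell-1}$, and write it as $-\chi_\ell e_\ell$ with $\chi_\ell>0$ and $\|e_\ell\|=1$. Then reveal
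\[
G'e_\ell=P_\ell Z_\ell-\chi_\ell f_\ell .
\]
The unrevealed block of $G$ stays standard Gaussian. After filling in $(I-P_\ell)Z_\ell$ with fresh randomness, $Z_\ell$ is therefore $N(0,I_n)$ and independent of the past.

Put $E=[e_0,\dots,e_L]$, $Z=[Z_0,\dots,Z_L]$, $F=[0,f_1,\dots,f_L]$ and $P=P_L$. Let $R$ have columns $R_0=0$ and $R_\ell=(P_\ell-I)Z_\ell+(\sqrt m-\chi_\ell)f_\ell$. Then
\begin{equation}\label{eq:decomp}
G=E(Z+R-\sqrt mF)'+U\widetilde GP,
\end{equation}
where $[E,U]$ is orthogonal and $\widetilde G$ is an independent $(m-L-1)\times n$ standard Gaussian matrix. We call everything other than $\widetilde G$ the \emph{first stage}. It can be sampled in polynomial time. W.o.p., $\|Z\|\le2\sqrt n$, $\|R\|=\Ot(1)$ and $|\chi_\ell-\sqrt m|=\Ot(1)$.

Let $\sigma^2=1+\|\beta\|^2/m$, and with $g\sim N(0,1)$ define
\[
k_\lambda(t)=\frac{\theta}{mt}\sum_j\mathbb E\big[gH(\lambda(\beta_j+tg))\big].
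\]
For $\lambda\in[1/2,1]$ and $t\in[1/2,\sigma+1]$, this function is nonnegative and continuous in $\lambda$. It is $O(\theta n/m)=O(\eta)$, and so is its derivative in $t$, as one sees by differentiating the Gaussian density. Hence we can fix $\lambda\in[1/2,1]$ with $\lambda=1-k_\lambda(\sigma)$. For $a\in\R^{L+1}$ write $X(a)=\lambda(\beta+Za)$.

Start from $u^1=0$ and $f_1=\beta/\|\beta\|$, with $f_1$ arbitrary if $\beta=0$. In round $\ell$, choose $f_\ell$ so that $\theta u^\ell-\beta$ lies in the span of $f_1,\dots,f_\ell$, and set
\[
a^\ell=\frac{(\|\xi\|,0,\dots,0)'+F'(\theta u^\ell-\beta)}{\sqrt m},\qquad u^{\ell+1}=H(X(a^\ell)).
\]
The coordinates of $a^\ell$ beyond $\ell$ vanish, so this uses only revealed data. The reference point is $\bar u=u^L=H(X)$, where $X=X(a^{L-1})$. Let $h$ be its field.

Three estimates hold w.o.p., uniformly over $1/2\le\|a\|\le\sigma+1$, unit vectors $q$, numbers $t\ge\eta^2$, and intervals $I\subseteq[0,\tau]$ of length $|I|\ge\eta^2$:
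\begin{gather}
\sum_j(1+|(Zq)_j|)\,\mathbf 1\big\{\big||X_j(a)|-\tau\big|\le t(1+|(Zq)_j|)\big\}\lesssim nt,\label{eq:u1}\\
\#\{j:X_j(a)\in I\}\gtrsim n|I|,\label{eq:u2}\\
(\theta/m)Z'H(X(a))=k_\lambda(\|a\|)\,a+\Ot(\eta/\sqrt m).\label{eq:u3}
\end{gather}
We first check the expectations for fixed parameters. For \eqref{eq:u2}, the density of $X_j(a)$ is bounded below on $[0,\tau]$. For \eqref{eq:u3}, split each row of $Z$ along $a$ and its complement. Estimate \eqref{eq:u1} is trivial unless $t$ is small. We have $|(Zq)_j|\lesssim1+|X_j(a)|+|g|$ for a standard Gaussian $g$ independent of $X_j(a)$. For small $t$, the event thus implies $||X_j(a)|-\tau|\lesssim t(1+|g|)$ and $|(Zq)_j|\lesssim1+|g|$. So each summand has mean $O(t)$.

For uniformity, each summand is piecewise polynomial in $O(L)$ parameters, with boundedly many pieces of bounded degree. These classes have pseudo-dimension $O(L)$ \citep{gj}. The rows of $Z$ are independent and can be truncated at norm $\log n$ w.o.p. Symmetrization, the entropy integral and the bounded differences inequality then bound all deviations of the sums by $\Ot(\sqrt n)=o(\eta^2n)$ w.o.p. This proves \eqref{eq:u1}--\eqref{eq:u3}.

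\begin{lemma}\label{lem:field}
The field $h$ depends only on the first stage. W.o.p., there are unit vectors $q_1,q_2$ and a vector $\mathrm{err}=\Ot(\eta)$ such that, for all $j$,
\[
|h_j-X_j|\lesssim\eta^2\big(1+|(Zq_1)_j|+|(Zq_2)_j|\big)+|\mathrm{err}_j| .
\]
\end{lemma}

\begin{proof}
By induction, $\|u^\ell\|\lesssim\sqrt n$ and $\|a^\ell\|=\sigma+O(\eta)$. Let $d_\ell=\|a^{\ell+1}-a^\ell\|=\theta\|u^{\ell+1}-u^\ell\|/\sqrt m$. For real $x,\tilde x$,
\[
|H(x)-H(\tilde x)|\le|x-\tilde x|+2\tau\mathbf 1\{||x|-\tau|\le|x-\tilde x|\}.
\]
With \eqref{eq:u1}, this gives $d_{\ell+1}^2\lesssim\eta^2(d_\ell+\eta^2)$, and so $d_{\ell+1}\le d_\ell/2+O(\eta^2)$. Hence $d_{L-1}\lesssim\eta^2$. The number $\kappa=k_\lambda(\|a^{L-1}\|)$ satisfies $\kappa=1-\lambda+O(\eta^2)$ and $\theta\kappa\lesssim\eta^2$.

Let $p=\theta\bar u-\beta$, so that $Pp=0$ and $\sqrt mFa^L=p$. By \eqref{eq:decomp}, $y-\theta A\bar u=\xi-Ap=\sqrt mEr$, where $r=a^L-(Z+R)'p/m$. Therefore
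\[
h=A'(y-\theta A\bar u)+\theta\bar u=\beta+Zr+Rr+\sqrt mF(a^L-r).
\]
By \eqref{eq:u3},
\[
a^L-r=\kappa a^{L-1}-(Z+R)'\beta/m+\Ot(\eta/\sqrt m).
\]
As $\beta$ is parallel to $f_1$, the vector $(Z+R)'\beta$ is supported on coordinates $0$ and $1$. Its entries there are $Z_0'\beta$ and $(\sqrt m-\chi_1)\|\beta\|$, both $\Ot(\|\beta\|)$ w.o.p. It follows that $r=\lambda a^{L-1}+O(\eta^2)$ and
\[
\sqrt mF(a^L-r)=\kappa(\theta u^{L-1}-\beta)+\Ot(m^{-1/2})\,\beta+\Ot(\eta),
\]
where the coefficient of $\beta$ is a scalar. Next, $R_0=0$, the column $R_1$ is parallel to $f_1$, $|r_1|\lesssim\|\beta\|/\sqrt m+\eta$, and $(r_2,\dots,r_L)=O(\eta)$. Thus also $Rr=\Ot(m^{-1/2})\,\beta+\Ot(\eta)$. Summing,
\[
h=X+Z(r-\lambda a^{L-1})+\kappa\theta u^{L-1}+O(\eta^2)\,\beta+\Ot(\eta).
\]
The claim follows from $|u_j^{L-1}|\le B+|(Za^{L-2})_j|$.
\end{proof}

Define $\cost(u)=\sum_j\Psi(u_j;X_j)$ and $\mathcal I(x)=\theta(\|\widetilde Gx\|^2/m-\|x\|^2)$.

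\begin{lemma}\label{lem:null}
W.o.p.\ over the first stage, the following holds for every matrix $\widetilde G$. If $\eta^2\le t\le1$, $\cost(u)\le nt^2$ and $\Delta=u-\bar u$, then
\begin{equation}\label{eq:local}
\Phi(u)-\Phi(\bar u)=\cost(u)+\mathcal I(P\Delta)+O(\eta nt^{3/2}).
\end{equation}
If $\widetilde G$ is standard Gaussian, then w.o.p.\ $\min\Phi\ge\Phi(\bar u)-C_0\eta^4n$, for a constant $C_0=C_0(\alpha,\tau,B)$.
\end{lemma}

\begin{proof}
Let $T$ be the symmetric difference of the supports of $u$ and $\bar u$, and let $\varrho_j=||X_j|-\tau|$. Let $\Delta^T$ vanish outside $T$. On $T$, let it equal $\tau\sgn X_j$ if $\bar u_j=0$ and $-\tau\sgn X_j$ otherwise. Since $|X_j^2-\tau^2|\ge\max\{\tau\varrho_j,\varrho_j^2\}$, the definition of $\Psi$ gives
\begin{equation}\label{eq:flip}
\tau\sum_{j\in T}\varrho_j\le\cost(u),\qquad\|\Delta-\Delta^T\|^2\le2\cost(u).
\end{equation}
For a unit vector $q$, each $j\in T$ either is counted in \eqref{eq:u1} or has $1+|(Zq)_j|<\varrho_j/t$. So $\sum_{j\in T}(1+|(Zq)_j|)\lesssim nt$. Applying Cauchy--Schwarz to $\Delta-\Delta^T$, we obtain
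\[
\|\Delta\|^2\lesssim nt,\qquad\sum_j(1+|(Zq)_j|)|\Delta_j|\lesssim nt,\qquad\|(Z+R)'\Delta\|\lesssim nt .
\]
By \eqref{eq:expand}, $\Phi(u)-\Phi(\bar u)=\cost(u)-2(h-X)'\Delta+\Delta'J\Delta$. Lemma~\ref{lem:field} bounds the middle term by $O(\eta^2nt)+\Ot(\eta\sqrt{nt})=O(\eta nt^{3/2})$. By \eqref{eq:decomp},
\[
\Delta'J\Delta-\mathcal I(P\Delta)=\theta\big(\|(Z+R)'\Delta/\sqrt m-F'\Delta\|^2-\|F'\Delta\|^2\big)=O(\eta nt^{3/2}).
\]
This proves \eqref{eq:local}.

Now let $\widetilde G$ be standard Gaussian. The quadratic form $\mathcal I$ has norm $O(\eta)$ w.o.p., so $\mathcal I(P\Delta)=\mathcal I(P\Delta^T)+O(\eta nt^{3/2})$. By \eqref{eq:flip} and \eqref{eq:u1}, the number of possible sets $T$ is at most
\[
e^{nt/\tau}\prod_j(1+e^{-\varrho_j/t})=e^{O(nt)} .
\]
The vector $P\Delta^T$ is determined by $T$ and the first stage. The $\chi^2$ lower tail bound, with a union bound over $T$ and dyadic $t$, gives w.o.p.
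\[
\mathcal I(P\Delta^T)\ge-O(\theta\sqrt{nt/m})\,\|\Delta^T\|^2\ge-O(\eta nt^{3/2}).
\]
If $\cost(u)\le n$, take $t=\max\{\eta^2,(\cost(u)/n)^{1/2}\}$. Then
\[
\Phi(u)-\Phi(\bar u)\ge n\big(t^2-\eta^4-O(\eta t^{3/2})\big)\ge-C_0\eta^4n .
\]
If $\cost(u)>n$, then $\|\Delta\|^2\lesssim\cost(u)$ by \eqref{eq:flip}. As $\|J\|\lesssim\eta$ and $\|h-X\|\lesssim\eta^2\sqrt n$, the difference is at least $(1-O(\eta))\cost(u)\ge0$.
\end{proof}

\subsubsection{Hiding a better point}
Following \citet{bkw}, we encode the kernel of $Y$ in a Gaussian matrix. Planting among variables with margins of one scale gains only $O(\eta^4n)$, which need not beat $C_0\eta^4n$. We therefore spread one planted vector over $K$ scales, which multiplies the gain by $\sqrt K$.

Let $K$ be a large integer, $\rho=16^{-K}/K$ and $\nu=1/\sum_{k=1}^K4^k$. We choose $\epsilon$ and $\eta_0$ small after $K$. The constants in $O$, $\lesssim$ and $\asymp$ below do not depend on $K$.

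By \eqref{eq:u2}, for a deterministic multiple $s\asymp\eta^2n$ of $16^K$, w.o.p.\ there are disjoint sets $S_0,\dots,S_K$ with
\[
|S_k|=4^ks,\qquad X_j\in[\tau-4^k\eta^2,\tau]\quad\text{for }j\in S_k .
\]
The point $\bar u$ vanishes on them. Let $S=S_1\cup\dots\cup S_K$ and $M=|S|=s/\nu\le m$. Split each $S_k$, $k\geq1$, into groups of size $16^{K-k}$. Let $\Omega$ be the orthogonal map of $\R^S$ that applies a normalized Hadamard matrix to each group.

Given $Y\in\R^{(M-s)\times M}$, build $\widetilde G$ as follows.
\begin{enumerate}
\item Let the columns of $O_V\in\R^{M\times s}$ be a uniformly random orthonormal basis of $V=\Omega\ker Y$. Put $W=(W_0W_0')^{1/2}O_V'$, with $W_0$ a fresh $s\times M$ standard Gaussian matrix.
\item Draw the columns of $\widetilde G$ outside $S$ as standard Gaussians. Let $\widetilde G_{S_0}=Q\Sigma$ be the polar decomposition, with $Q'Q=I_s$.
\item Set $\widetilde G_S=QW+(I-QQ')G_1$, with $G_1$ a fresh standard Gaussian matrix.
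\end{enumerate}
If $Y$ is standard Gaussian, then $V$ is uniformly distributed. Hence $W$, and so $\widetilde G$, is standard Gaussian and independent of the first stage. In this case \eqref{eq:decomp} produces the Gaussian model.

\begin{lemma}\label{lem:plant}
Let $v$ be as in Hypothesis W, and let $Y$ be planted with covariance $I-(1-\epsilon)^2vv'/(\rho M)$. For suitable $K$, $\epsilon$ and $\eta_0$, w.o.p.\ $\min\Phi\le\Phi(\bar u)-(C_0+2)\eta^4n$.
\end{lemma}

\begin{proof}
All estimates below hold w.o.p. Let $\hat v=\Omega v/\|v\|$. As $\|v\|^2=(1+o(1))\rho M$, the rows of $Y$ have variance at most $3\epsilon$ along $v$. On $v^\perp$ the matrix $Y$ is standard Gaussian, so its least nonzero singular value is $\gtrsim\nu\sqrt M$. The normalized projection $\tilde v$ of $\hat v$ onto $V$ thus has $\|\tilde v-\hat v\|\lesssim\sqrt\epsilon/\nu$. Choose $\epsilon$ so that this distance is at most $\sqrt\nu$.

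Given $v$, the space $V_0=V\cap\tilde v^\perp=V\cap\hat v^\perp$ is a uniform $(s-1)$-dimensional subspace of $\hat v^\perp$. The vector $\hat g=O_V'\tilde v$ is uniform on the unit sphere of $\R^s=\R^{S_0}$. Extend $\hat v$ and $\hat g$ by zeros to $\R^n$.

\emph{The better point.} Let $T_0=\{j\in S_0:\hat g_j<0\}$. For $k\ge1$, let $T_k$ consist of those $j\in S_k$ with $\hat v_j>0$ whose group contains exactly one nonzero entry of $v$. A group in $S_k$ has this property with probability $\asymp16^{-k}/K$. Independence of the groups and symmetry of the signs give
\[
|T_k|\asymp4^{-k}s/K,\qquad\hat v_j=4^{k-K}/\|v\|\asymp4^k\sqrt{K/M}\quad\text{for }j\in T_k .
\]
Let $\Delta$ equal $\tau$ on $T_0\cup\dots\cup T_K$ and $0$ elsewhere. Then $\|\Delta\|^2\lesssim s$ and
\[
\cost(\bar u+\Delta)=\sum_{j:\Delta_j\ne0}2\tau(\tau-X_j)\lesssim\eta^2\sum_{k=0}^K4^k|T_k|\lesssim\eta^4n .
\]
Moreover, $\hat v'\Delta\gtrsim s\sqrt{K/M}$ and $-\hat g'\Delta\gtrsim\sqrt s$. The random signs of $v$ and the uniformity of $\hat g$ give $F'\hat v,\,F'\hat g=\Ot(s^{-1/2})$. Passing from $\Delta$ to $x=P\Delta$ therefore changes both inner products by $\Ot(1)$, and
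\begin{equation}\label{eq:corr}
\hat v'x\gtrsim s\sqrt{K/M},\qquad-\hat g'x\gtrsim\sqrt s .
\end{equation}

\emph{Its value.} Let $S'$ be the complement of $S_0\cup S$. The part of $x$ outside $S_0$ lies in a subspace of dimension at most $L+1$ that is determined by $v$ and the first stage. Concentration on this subspace gives
\begin{gather*}
\|\mathrm{proj}_{V_0}x_S\|\lesssim\sqrt{s/M}\,\|x\|,\qquad\|Q'\widetilde G_{S'}x_{S'}\|\lesssim\sqrt s\,\|x\|,\\
\|(I-QQ')\widetilde Gx\|\le(\sqrt m+O(\sqrt s))\,\|x_{S\cup S'}\|.
\end{gather*}
Also $\Sigma=\sqrt mI+O(\sqrt s)$, $(W_0W_0')^{1/2}=\sqrt MI+O(\sqrt s)$ and $\|x\|\lesssim\sqrt s$. Consequently $Wx_S=\sqrt M(\hat v'x)\hat g+O(s)$, and
\[
Q'\widetilde Gx=\sqrt m\,x_{S_0}+\sqrt M(\hat v'x)\hat g+O(s).
\]
Combining the two orthogonal components, $\|\widetilde Gx\|\le\|\sqrt m\,x+\sqrt M(\hat v'x)\hat g\|+O(s)$. Squaring,
\[
\mathcal I(x)\le2\theta\sqrt{M/m}\,(\hat v'x)(\hat g'x)+O(\theta Ms/m)+O(\theta s^{3/2}/\sqrt m).
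\]
Now $\theta s^{3/2}/\sqrt m\asymp\eta^4n$, and $\theta Ms/m\lesssim(\eta/\nu)\eta^4n$. Take $\eta_0\le\nu$. By \eqref{eq:corr}, and by \eqref{eq:local} with $t\asymp\eta^2$,
\[
\Phi(\bar u+\Delta)-\Phi(\bar u)\le(C_1-\sqrt K/C_1)\,\eta^4n
\]
for a constant $C_1$ independent of $K$. Choose $K$ large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Suppose that, for infinitely many $n$, a certifier is within $\eta^4n$ of $\min\Phi$ with probability $n^{-O(1)}$. Consider the following trial on an input $Y$. Sample the first stage, build $\widetilde G$ and $(A,y)$, and run the certifier. Accept if its bound is at least $\Phi(\bar u)-(C_0+1)\eta^4n$, and reject otherwise or if the sets $S_k$ do not exist. By Lemma~\ref{lem:null}, a null input is accepted with probability $p\ge n^{-O(1)}$.

To amplify this probability, run independent trials on $\widetilde Y=\sqrt{1-\epsilon}\,Y+\sqrt\epsilon\,Y_1$, with a fresh standard Gaussian $Y_1$ each time. Declare ``null'' if some trial accepts. (For related amplification results see \citealp{nw}.) If $Y$ is planted, then $\widetilde Y$ is as in Lemma~\ref{lem:plant} w.o.p. Since the certifier's bound is always valid, polynomially many trials all reject w.o.p.

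Suppose that $Y$ is null. The set $\mathcal A$ of inputs accepted with probability at least $p/2$ has Gaussian measure at least $p/2$. Reverse hypercontractivity \citep{borell} gives, for every measurable $\mathcal B$,
\[
\Pr\{Y\in\mathcal B,\ \widetilde Y\in\mathcal A\}\ge\big(\Pr(\mathcal A)\Pr(\mathcal B)\big)^{2/\epsilon}.
\]
Hence the set of $Y$ with $\Pr\{\widetilde Y\in\mathcal A\mid Y\}<(p/2n)^{2/\epsilon}$ has measure less than $1/n$. Outside this set, one of polynomially many trials accepts with probability $1-o(1)$.

Since $M$ is a constant multiple of $\eta^2n\ge\sqrt n$ up to rounding, the whole test takes time $\exp(O(M^{1-\delta}))$. This contradicts Hypothesis W.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Hypothesis W, stronger relaxations carry bound rules to $\eta\approx n^{-1/4}$ and no further. Combining a safe ellipsoid with coordinatewise optimality reaches $\eta\approx n^{-1/6}$, and no efficient safe rule discards a feature beyond that point. These limits concern the penalized problem with constant $\tau$, where a constant fraction of the features is selected. We have not determined the thresholds for sublinear sparsity, for a cardinality constraint, or for fixing variables to one. Theorem~\ref{thm:reduce} holds for every $\tau$ and may help with the first of these.

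\end{document}
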